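# Finite Approximation for Probabilistic Program Graphs from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the finite approximation theorem of Boreale and Collodi, which bounds the infinite-trace semantics of a Probabilistic Program Graph (PPG) by expectations over traces of fixed length. We prove only a lower bound, but for every nonnegative measurable function $f$. Applied to $M-f$, where $f\le M$, the same inequality gives the upper bound. No estimate of the contribution of unterminated traces is needed, and the structural hypothesis on $f$ plays no part in the analysis. The resulting upper bound is the original one divided by its correction factor $\alpha_t\ge1$, and it is optimal. The companion results on tightness and on Feynman-Kac (FK) models follow in a few lines.

## 1 Introduction

A probabilistic program with unbounded loops and conditioning determines a weighted distribution on infinite execution traces. A sampling algorithm stops after some number $t$ of steps, so one needs to know how much is lost by stopping. For PPGs, the answer is the *finite approximation theorem* of Boreale and Collodi [4, Th. 2], on which their connection with particle filtering rests.

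The theorem involves three quantities observable at time $t$: the weight $b$ of the terminated traces, their contribution $a$ to the weighted expectation of a function $0\le f\le M$, and the weight $r$ of the traces still running. For a suitable class of functions, it states that the normalized semantics $[\![S]\!]f$ satisfies
$$\frac{a}{b+r}\;\le\;[\![S]\!]f\;\le\;\frac{a+Mr}{b}.$$
The simplest proof we know of is in the revised version [5]. It first bounds the *unnormalized* semantics from both sides [5, Lemma 2], and then applies these bounds to the numerator and to the denominator of $[\![S]\!]f$.

We show that half of this work can be omitted. The normalized semantics is an expectation under a probability measure, so a lower bound for $M-f$ is an upper bound for $f$. Replacing $f$ by $M-f$ replaces $a$ by $Mb-a$. The left inequality alone therefore gives
$$[\![S]\!]f\;\le\;M-\frac{Mb-a}{b+r}\;=\;\frac{a+Mr}{b+r},$$
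which is stronger than the right one.

The *prefix-closed* functions of [4] are not closed under $f\mapsto M-f$. It turns out that the lower bound needs no such restriction: a terminated trace almost surely repeats its last state forever, so its first $t$ states determine the value of every function.

After recalling some measure theory (Section 2), PPGs (Section 3) and their semantics (Section 4), we prove the theorem (Section 5) and restate it for FK models (Section 6). Section 7 concludes. The main proof is given in full in the text, and the proofs of two by-products are in Appendix A.

**Main contributions.**

1. A proof of the finite approximation theorem from one inequality, covering both [4, Th. 2] and [5, Th. 2].
2. As a result of that proof, bounds for all nonnegative measurable functions, with an optimal upper bound.
3. A necessary and sufficient condition for the two bounds to meet in the limit.

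**Related work.** The model and the theorem are due to Boreale and Collodi [4], who had earlier obtained a finite approximation result in the setting of rejection sampling [3]. In [5] they replace prefix-closed functions with the simpler *termination-determined* ones. Our lower bound rests on the same idea as theirs: discard the running traces in the numerator and keep them in the denominator. Our comparison is with the plan of proof set out in [5, Sect. 5]; we have not consulted the details in its appendix. No result of these papers is used below.

Beutner, Ong and Zaiser [2] compute guaranteed posterior bounds for universal programs by means of interval traces. For discrete programs, the residual mass semantics of Zaiser, Murawski and Ong [10, Th. 3.4] gives the two bounds $a/(b+r)$ and $(a+r)/b$, again by treating numerator and denominator separately.

Neither complementation nor the form of the sharper bound is new in itself. The interval $[a/(b+r),(a+r)/(b+r)]$ appears in Poole's anytime search algorithm for discrete Bayesian networks [9]; see also the bounded conditioning of Horvitz, Suermondt and Cooper [7]. Complementation is also the familiar duality between weakest and weakest liberal pre-expectations [8]. Our contribution is to use it to shorten the proof for PPGs.

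## 2 Preliminaries on measure theory

Our reference is [1]. We write $\overline{\mathbb R}$ for the extended reals, with $0\cdot\infty=0$. Let $\Omega$ be a finite power of $\overline{\mathbb R}$ with its Borel sigma-field, and give $\Omega^t$ and $\Omega^\infty$ the product sigma-fields. For a trace $\tilde\omega=(\omega_1,\omega_2,\dots)$, we write $\omega^t$ for its prefix of length $t$. For $B\subseteq\Omega^t$, the *cylinder* $\mathfrak c(B)$ is the set of traces with $\omega^t\in B$.

A *Markov kernel* $K$ on $\Omega$ assigns to each $\omega$ a probability measure $K(\omega)$, in such a way that $\omega\mapsto K(\omega)(A)$ is measurable for each measurable $A$. Besides monotone and dominated convergence, we use only the standard construction of the trace measure.

**Theorem 1 (Ionescu-Tulcea; [1], Th. 2.6.7 and 2.7.2).** *Let $\mu^1$ be a probability measure and $K$ a Markov kernel on $\Omega$. For each $t\ge1$, the formula*
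$$\mu^t(B)=\int\mu^1(d\omega_1)\int K(\omega_1)(d\omega_2)\cdots\int K(\omega_{t-1})(d\omega_t)\,1_B(\omega^t)\tag{1}$$
*defines a probability measure on $\Omega^t$. There is a unique probability measure $\mu^\infty$ on $\Omega^\infty$ under which $\omega^t$ has law $\mu^t$ for every $t$.*

We regard a function on $\Omega^t$ also as a function on $\Omega^\infty$ that reads only the first $t$ states. Its integrals under $\mu^t$ and $\mu^\infty$ are then equal.

## 3 Probabilistic programs

The definitions in this section and the next are those of [4].

**Definition 1 (PPG).** A *PPG* on $\overline{\mathbb R}^m$ consists of:

- a finite set $\mathcal P\subseteq\mathbb N$ of *checkpoints*, including a distinguished one, $\mathsf{nil}$;
- a finite set of *transitions* $(S,\varphi,\zeta,S')$, with $S,S'\in\mathcal P$, a measurable guard $\varphi:\overline{\mathbb R}^m\to\{0,1\}$, and a Markov kernel $\zeta$ on $\overline{\mathbb R}^m$;
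- a measurable *score function* $\gamma_S:\overline{\mathbb R}^m\to[0,1]$ for each $S\in\mathcal P$.

The guards of the transitions leaving any given checkpoint sum to $1$. The only transition leaving $\mathsf{nil}$ is a self-loop with the identity kernel, and $\gamma_{\mathsf{nil}}=1$.

Fix a PPG and let $\Omega:=\overline{\mathbb R}^{m+1}$. For a state $\omega=(v,S)$ with $S\in\mathcal P$, put $\mathrm{sc}(\omega):=\gamma_S(v)$ and
$$\kappa(\omega)(A):=\sum_{(S,\varphi,\zeta,S')}\varphi(v)\,\zeta(v)\big(\{v':(v',S')\in A\}\big),$$
summing over the transitions that leave $S$. For any other state, put $\mathrm{sc}(\omega):=1$ and $\kappa(\omega):=\delta_\omega$, the Dirac measure. The sum is measurable in $v$ and exactly one guard holds at each $v$, so $\kappa$ is a Markov kernel.

Let $\mathsf T:=\overline{\mathbb R}^m\times\{\mathsf{nil}\}$ be the set of *terminated* states. The only properties of PPGs that we need are
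$$0\le\mathrm{sc}\le1,\qquad\text{and}\qquad\kappa(\omega)=\delta_\omega,\ \ \mathrm{sc}(\omega)=1\ \text{ for }\omega\in\mathsf T.\tag{2}$$

## 4 Trace semantics for PPGs

For $S\in\mathcal P$, let $\mu_S^t$ and $\mu_S^\infty$ be the measures of Theorem 1 for $\mu^1=\delta_{(0,S)}$ and $K=\kappa$. We denote the corresponding expectations by $[S]^t$ and $[S]$. The *weights* are the measurable functions
$$\mathrm w_t:=\prod_{j=1}^t\mathrm{sc}(\omega_j),\qquad\mathrm w:=\lim_{t\to\infty}\mathrm w_t.$$
By (2), the sequence $\mathrm w_t$ is nonincreasing, so $0\le\mathrm w\le\mathrm w_t\le1$.

**Definition 2 (trace semantics).** For measurable $f:\Omega^\infty\to[0,\infty]$, we set
$$[\![S]\!]f:=\frac{[S](f\cdot\mathrm w)}{[S]\mathrm w},$$
which is defined when $[S]\mathrm w>0$.

**Definition 3 (termination).** Let $T_j\subseteq\Omega^j$ be the set of words whose first terminated state is in position $j$, with $T_0:=\emptyset$. Let $T^{\le t}\subseteq\Omega^t$ and $T_{\mathrm f}\subseteq\Omega^\infty$ be the sets of words and of traces, respectively, that contain a terminated state.

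## 5 Finite approximation

To evaluate $f$ on a finite word, we must extend the word to a trace. We do so as a terminated program does, by repeating the last state. For measurable $f:\Omega^\infty\to[0,\infty]$, put
$$\bar f_t(\omega^t):=f(\omega^t,\omega_t,\omega_t,\dots),\qquad\ell_t(f):=\frac{[S]^t(\bar f_t\cdot1_{T^{\le t}}\cdot\mathrm w_t)}{[S]^t\mathrm w_t}.$$
The function $\bar f_t$ is measurable, since each coordinate of the extension is a coordinate of $\omega^t$. The functional $\ell_t$ is linear on bounded functions, and $\ell_t(1)$ is the fraction of the weight at time $t$ carried by terminated traces.

The intuition is that running beyond time $t$ leaves the terminated traces untouched and can only lower the total weight. So $\ell_t$ underestimates every nonnegative function, including $M-f$.

**Theorem 2 (finite approximation, general form).** *Suppose $[S]^t(1_{T^{\le t}}\cdot\mathrm w_t)>0$. Then $[S]\mathrm w>0$, and for every $M\in[0,\infty]$ and every measurable $f:\Omega^\infty\to[0,M]$,*
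$$\ell_t(f)\;\le\;[\![S]\!]f\;\le\;\ell_t(f)+M\,(1-\ell_t(1)).\tag{3}$$

*Proof.* For each $j$, the event $\{\omega_j\in\mathsf T,\ \omega_{j+1}\ne\omega_j\}$ is null, because $\kappa(\omega_j)=\delta_{\omega_j}$ makes the innermost integral in (1) vanish. So almost every trace that reaches $\mathsf T$ stays forever in the same state, which has score $1$. For such a trace, $\omega^t\in T^{\le t}$ implies $f=\bar f_t$ and $\mathrm w=\mathrm w_t$. Hence
$$[S](f\cdot1_{T^{\le t}}\cdot\mathrm w)=[S]^t(\bar f_t\cdot1_{T^{\le t}}\cdot\mathrm w_t).\tag{4}$$
Taking $f=1$ shows that $[S]\mathrm w>0$. Since $\mathrm w\le\mathrm w_t$,
$$[\![S]\!]f=\frac{[S](f\cdot\mathrm w)}{[S]\mathrm w}\;\ge\;\frac{[S](f\cdot1_{T^{\le t}}\cdot\mathrm w)}{[S]^t\mathrm w_t}=\ell_t(f).$$
If $M<\infty$, this inequality for $M-f$ reads $M-[\![S]\!]f\ge M\ell_t(1)-\ell_t(f)$, which is the upper bound. If $M=\infty$, apply the upper bound to $\min(f,n)\le n$ and use monotone convergence as $n\to\infty$. ∎

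It remains to translate (3) into the notation of [4, 5]. There, words are extended with an arbitrary fixed state $\star$, by setting $f_t(\omega^t):=f(\omega^t,\star,\star,\dots)$. The hypotheses on $f$ serve to make this choice harmless.

**Definition 4 (function classes of [4, 5]).** Let $L_j\subseteq\Omega^j$ for $j\ge0$, with no word of $L_i$ a prefix of a word of $L_j$ when $i\ne j$. Let $L^{\le t}\subseteq\Omega^t$ consist of the words having a prefix in some $L_k$ with $k\le t$. Let $L^{>t}\subseteq\Omega^t$ consist of the words having an extension in some $L_k$ with $k>t$. A measurable $f\ge0$ is *prefix-closed* with branches $(L_j)$ if:

- (a) $\{f\ne0\}=\bigcup_j\mathfrak c(L_j)$;
- (b) $f$ is constant on $\mathfrak c(\{u\})$ for each $u\in\bigcup_jL_j$;
- (c) $L^{>j}\cap T_j=\emptyset$ for all $j$.

A measurable $f\ge0$ is *termination-determined* if it is constant on $\mathfrak c(\{u\})$ for each $u\in\bigcup_jT_j$.

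**Theorem 3 (finite approximation; Boreale and Collodi).** *Suppose $[S]^{t_0}(1_{T^{\le t_0}}\cdot\mathrm w_{t_0})>0$. Let $f$ be prefix-closed with branches $(L_j)$, and let $f\le M\in[0,\infty]$. For $t\ge t_0$, put*
$$\alpha_t:=\frac{[S]^t\mathrm w_t}{[S]^t(1_{T^{\le t}}\cdot\mathrm w_t)},\qquad\beta_t:=\frac{[S]^t(f_t\cdot1_{L^{\le t}\cap T^{\le t}}\cdot\mathrm w_t)}{[S]^t\mathrm w_t}.$$
*Then $[\![S]\!]f$ is defined, and for every $t\ge t_0$,*
$$\beta_t\;\le\;[\![S]\!]f\;\le\;\beta_t\,\alpha_t+M\,(\alpha_t-1).\tag{5}$$
*The same holds for termination-determined $f$, with $T^{\le t}$ in place of $L^{\le t}\cap T^{\le t}$.*

*Proof.* By (4) with $f=1$, the quantity $[S]^t(1_{T^{\le t}}\cdot\mathrm w_t)$ is nondecreasing in $t$, so Theorem 2 applies to every $t\ge t_0$.

We check that $\beta_t=\ell_t(f)$. Let $\omega^t\in T^{\le t}$, with $\omega^j\in T_j$ and $j\le t$. If $f$ is termination-determined, then $\bar f_t(\omega^t)=f_t(\omega^t)$ by definition. If $f$ is prefix-closed and $\omega^t\in L^{\le t}$, the same equality follows from (b). If $\omega^t\notin L^{\le t}$, then $f$ vanishes on all extensions of $\omega^t$. Otherwise, by (a), some extension would have a prefix in an $L_k$ with $k>t$, and $\omega^j\in L^{>j}$ would contradict (c). Thus the two numerators have the same integrand.

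Finally, $\ell_t(1)=1/\alpha_t$, so the upper bound in (5) is the upper bound in (3) multiplied by $\alpha_t\ge1$. ∎

The next example shows that no interval smaller than (3) can be deduced from $\ell_t(f)$, $\ell_t(1)$ and $M$.

**Example 1 (optimality).** Fix $t\ge3$, $p\in(0,1)$ and $q,q'\in[0,1]$. Consider the PPG for the following program, where all scores are $1$ and $B(p)$ is the Bernoulli distribution.

```
c ~ B(p);
if (c == 1) x := q
else { idle for t transitions; x := q' }
```

Let $f$ return the value of $x$ in the first terminated state, clipped to $[0,1]$, and $0$ if there is no such state. Take $M=1$. The first branch terminates at time $3$ and the second after time $t$, so
$$\ell_t(1)=p,\qquad\ell_t(f)=pq,\qquad[\![S]\!]f=pq+(1-p)q'.$$
The measure $\mu_S^t$ does not depend on $q'$. Yet as $q'$ ranges over $[0,1]$, the semantics takes every value in the interval $[pq,\,pq+1-p]$ given by (3). By comparison, the upper bound in (5) is $q+(1-p)/p$, which is uninformative once $p\le1/2$.

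Identity (4) also determines the limits of the bounds. The result below contains the tightness theorem [4, Th. 3]. It replaces almost sure termination with the weaker requirement that nonterminating traces carry no weight.

**Theorem 4 (tightness).** *Suppose the hypothesis of Theorem 2 holds for some $t$, and let $f:\Omega^\infty\to[0,M]$ be measurable.*

1. *As $t\to\infty$, $\ell_t(f)$ increases to $[\![S]\!](f\cdot1_{T_{\mathrm f}})$.*
2. *If $0<M<\infty$, the width of (3) tends to $0$ if and only if $[\![S]\!]1_{T_{\mathrm f}}=1$. In that case, which includes $\mu_S^\infty(T_{\mathrm f})=1$, the bounds in (3) tend to $[\![S]\!]f$. So do those in (5), for $f$ as in Theorem 3.*
3. *If $[S]^t1_{T^{\le t}}=1$ and $f$ is as in Theorem 3, then $[\![S]\!]f=[S]^t(f_t\cdot\mathrm w_t)/[S]^t\mathrm w_t$.*

Part 2 needs $M$ to be finite. For a score-free loop that exits with probability $1/2$ at each iteration, $\ell_t(1)<1$ for all $t$, so $M=\infty$ makes both upper bounds infinite.

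## 6 Feynman-Kac models

The FK model associated with $S$ has initial law $\delta_{(0,S)}$, kernel $\kappa$ and potential $\mathrm{sc}$ at every step. Its *filtering distribution* $\phi_{S,t}$, which is what a particle filter estimates [6], is given by
$$\mathrm E_{\phi_{S,t}}[h]=\frac{[S]^t\big(h(\omega_t)\cdot\mathrm w_t\big)}{[S]^t\mathrm w_t}.$$
Let $h:\Omega\to[0,M]$ be measurable and zero outside $\mathsf T$. Its *lifting* $\check h$ returns the value of $h$ at the first terminated state of a trace, and $0$ if there is none.

**Theorem 5 (filtering distributions and lifted functions).** *Under the hypothesis of Theorem 2, we have $\alpha_t=1/\phi_{S,t}(\mathsf T)$ and*
$$\mathrm E_{\phi_{S,t}}[h]\;\le\;[\![S]\!]\check h\;\le\;\mathrm E_{\phi_{S,t}}[h+M\cdot1_{\mathsf T^{\mathrm c}}].\tag{6}$$

Multiplying the upper bound by $\alpha_t$ recovers [4, Th. 4]. Both ends of (6) can be estimated from the same weighted particles, by giving each running particle the value $0$ for the lower bound and $M$ for the upper one.

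## 7 Conclusion

**One inequality (Section 5).** The finite approximation theorem reduces to the inequality $\ell_t\le[\![S]\!]$ on nonnegative functions, which uses only the properties (2). Prefix-closedness is needed only to match the original notation.

**Sharper bounds (Sections 5 and 6).** Obtaining the upper bound by complementation removes the factor $\alpha_t$. The interval that remains is optimal, and its endpoints are plain filtering expectations for lifted functions.

## A Proofs

*Proof of Theorem 4.* For part 1, identity (4) gives
$$\ell_t(f)=\frac{[S](f\cdot1_{T^{\le t}}\cdot\mathrm w)}{[S]\mathrm w_t}.$$
The numerator increases to $[S](f\cdot1_{T_{\mathrm f}}\cdot\mathrm w)$ by monotone convergence. The denominator decreases to $[S]\mathrm w>0$ by dominated convergence.

For part 2, the width $M(1-\ell_t(1))$ tends to $M(1-[\![S]\!]1_{T_{\mathrm f}})$ by part 1. If this limit is $0$, both bounds in (3) converge to $[\![S]\!]f$, which lies between them. Moreover $\alpha_t=1/\ell_t(1)\to1$, so the bounds in (5) converge to the same value.

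For part 3, the hypothesis gives $\ell_t(1)=1$, so $[\![S]\!]f=\ell_t(f)$ by (3). The proof of Theorem 3 shows that $\bar f_t=f_t$ on $T^{\le t}$, and this set has full measure. ∎

*Proof of Theorem 5.* Put $f=\check h$. As shown in the proof of Theorem 2, almost every trace that reaches $\mathsf T$ stays in its first terminated state. Since $h$ vanishes outside $\mathsf T$, almost surely
$$1_{T^{\le t}}(\omega^t)=1_{\mathsf T}(\omega_t),\qquad\bar f_t(\omega^t)\cdot1_{T^{\le t}}(\omega^t)=h(\omega_t).$$
Hence $\ell_t(1)=\phi_{S,t}(\mathsf T)$ and $\ell_t(f)=\mathrm E_{\phi_{S,t}}[h]$. Substituting these in (3) gives (6). ∎
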